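\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2.67cm]{geometry}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\qn}[1]{\lVert #1\rVert_{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{namedtheorem}{Theorem}

\title{A Gaussian Process Prediction Takes $\Theta(m^{3/4})$ Quantum Queries to the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process Regression returns a prediction together with an error bar.
We ask how often a quantum computer must consult $m$ stored training examples to compute the prediction to within a fraction $\epsilon$ of that error bar.
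For bounded kernels, bounded labels and a fixed noise level, the answer is $\Theta(\min\{m,\,m^{3/4}/\sqrt\epsilon\})$.
The error bar itself is cheaper: relative accuracy $\epsilon$ takes $\Theta(\min\{m,\sqrt{m/\epsilon}\})$ queries.
The upper bounds are independent of the dimension and the rank, and they hold even though the condition number is of order $m$.
They come from an estimation method whose dependence on $\epsilon$ is quadratically better than that of amplitude estimation.
The exponent $3/4$ remains necessary for a fixed kernel with a fixed data distribution, and for the RBF kernel in dimension $O(\log^2 m)$ with labels drawn from the Gaussian process itself.
The method also determines the quantum query complexity of approximately counting distinct elements.
\end{abstract}

\section{Introduction}

Proposed quantum algorithms for Gaussian Process Regression (GPR) work by inverting a regularised kernel matrix, or an approximation of it, and their cost grows with the condition number $\kappa$ \cite{zhao,chen,farooq}. Lowe, Kim and Bondesan \cite{lowe} proved that $\kappa=\Theta(m)$ almost surely for $m$ i.i.d.\ inputs, whenever the kernel is bounded and its integral operator is non-zero. They concluded that these algorithms give no exponential speedup, even if the data already sit in a quantum memory.

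That conclusion concerns particular algorithms. It leaves open how much use a quantum memory can be to GPR. In this paper we grant the memory and count the accesses to it that an arbitrary algorithm must make.

The count depends on the accuracy required, and GPR supplies its own scale of accuracy, the posterior standard deviation. A numerical error much larger than this invalidates the reported uncertainty. An error much smaller is statistically invisible. So we ask: \emph{how many queries to the training set does it take to compute a prediction to within its own error bar?}

Classically the answer is $\Theta(m)$. Linear growth of $\kappa$ suggests that a quantum computer does no better, while the example of estimating an average suggests $\Theta(\sqrt m)$. We show that the answer is $\Theta(m^{3/4})$.

The main technical step is Lemma~\ref{lem:main}. It estimates a quantity to accuracy $\delta$ at a cost proportional to $\delta^{-1/2}$, provided that two algebraic identities hold. We show that they hold for every Gaussian process posterior.

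\subsection{Overview of the Prediction Problem}

Let $k$ be a positive semi-definite kernel on a set $\chi$ with $k(x,x)\le B$. Let $\sigma^2>0$ be the noise variance and $x_*$ a test point. A training set is a list $z=(z_1,\dots,z_m)$ of pairs $z_i=(x_i,y_i)\in\chi\times\R$. Write $K=[k(x_i,x_j)]_{i,j}$ and $\mathbf k_*=[k(x_i,x_*)]_i$, and set
\[
\alpha=(K+\sigma^2I)^{-1}\mathbf y,\qquad w=(K+\sigma^2I)^{-1}\mathbf k_* .
\]
The posterior of $f(x_*)$ is $N(\bar f,v)$ \cite{rasmussen}, where
\[
\bar f=\mathbf k_*^T\alpha=w^T\mathbf y,\qquad v=k(x_*,x_*)-\mathbf k_*^Tw .
\]
We assume $k(x_*,x_*)>0$, since otherwise $\bar f=v=0$. An \emph{$\epsilon$-accurate prediction} is a number within $\epsilon\sqrt v$ of $\bar f$. We say that the labels are \emph{drawn from the model} if $y_i=f(x_i)+\xi_i$, where $f$ is a centred Gaussian process with covariance $k$, the $\xi_i$ are $N(0,\sigma^2)$, and all of these are independent of each other and of the inputs.

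We use the standard query model. The pairs $z_i$ lie in a finite alphabet $\Sigma$, identified with a cyclic group. A query is one use of the unitary
\[
|i\rangle|a\rangle\longmapsto|i\rangle|a+z_i\rangle
\]
or its inverse, possibly controlled. The algorithm knows $k$, $\sigma$, $x_*$, $m$ and $\Sigma$, and operations that do not depend on $z$ are free. It must succeed with probability at least $9/10$. Our upper bounds do not depend on $|\Sigma|$. Random data with infinitely many possible values are rounded before storage, and our lower bounds hold however fine the rounding is.

\subsection{Quantum Algorithms for Regression}

With $\kappa=\Theta(m)$, the running time bounds of \cite{zhao,chen,farooq} are at least quadratic in $m$ \cite{lowe}. When only queries are counted, it is better to work with a square root of $K+\sigma^2I$, which has condition number $O(\sqrt m)$. Block-encoding methods \cite{cgj,gslw} apply its pseudoinverse with $\tilde O(\sqrt m)$ queries, and amplitude estimation \cite{bhmt} then reads out the answer. For $v$ of order one this gives the variance with $\tilde O(\sqrt m/\epsilon)$ queries. For the mean, the vector $\mathbf y$ has norm of order $\sqrt m$, so the amplitude is needed to accuracy $\epsilon/\sqrt m$. The resulting bound $\tilde O(m/\epsilon)$ is no better than reading all the data.

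Sparsification is another route. For $d$ features, Apers and Gribling \cite{apers} find an $\eta$-spectral approximation of the design matrix with $\tilde O(\sqrt{md}/\eta)$ row queries. Liu and Ji \cite{liuji} build on this for a range of regression tasks. A kernel matrix can have rank $m$, however. Even for small $d$, the spectral guarantee gives an $\epsilon$-accurate prediction only when $\eta$ is of order $\epsilon/\sqrt m$.

Gil-Fuster et al.\ \cite{gilfuster} study the optimal cost of evaluating a quantum kernel model whose coefficients $\alpha$ are already available. Here they must be inferred from the data. We know of no earlier algorithm that gives an $\epsilon$-accurate prediction for every bounded kernel with $o(m)$ queries.

\subsection{Previous Results on Query Complexity}

The view that the precision of a quantum learning algorithm should be matched to the statistical error is developed by Ciliberto et al.\ \cite{ciliberto}. Our algorithms use the state conversion theorem of Lee et al.\ \cite{lmrss}. Two further results are close in spirit. Ito and Jeffery \cite{ito} estimate the size of a minimum-norm witness in a span program. Hamoudi \cite{hamoudi} shows that the cost of preparing many copies of a black-box state grows only as the square root of their number.

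Two of our lower bounds are reductions from quantum counting \cite{beals,nayakwu}. The third adapts the technique of Bun, Kothari and Thaler \cite{bkt}, in which dual polynomials with decaying tails are composed. We phrase it through moment matching, which is standard in statistics \cite{wuyang} and was recently developed for quantum property testing by Kayal et al.\ \cite{kayal}.

For approximating the number of distinct elements in a list of length $m$ to relative error $\epsilon$, Montanaro \cite{montanaro} proved the bounds $O(\sqrt m/\epsilon)$ and $\Omega(\sqrt{m/\epsilon})$. Our method closes this gap.

\section{Results}

\subsection{Main Theorems}

Put $\gamma=1+B/\sigma^2$. The vector $\mathbf y-K\alpha=\sigma^2\alpha$ contains the residuals of the fit at the training inputs.

\begin{theorem}\label{thm:upper}
Let $k$ be any positive semi-definite kernel with $k(x,x)\le B$, and let $0<\epsilon\le1$.
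\begin{enumerate}
\item[(i)] The variance $v$ can be estimated to relative error $\epsilon$ with $O(\sqrt{\gamma m/\epsilon})$ quantum queries.
\item[(ii)] Given $R\ge1$ such that $\norm{\mathbf y-K\alpha}\le\sigma R$, an $\epsilon$-accurate prediction can be computed with $O(\sqrt{\gamma mR/\epsilon})$ quantum queries.
\end{enumerate}
Each algorithm succeeds with probability at least $0.98$, and the implied constants are absolute.
\end{theorem}

The theorem makes no assumption on the inputs, the dimension or the spectrum of $K$. Both errors are relative to $v$, which is unknown and may be as small as order $1/m$. Typically each residual is of order $\sigma$, so $R$ is of order $\sqrt m$.

\begin{corollary}\label{cor:main}
Fix $B$ and $\sigma$. Suppose that the labels are bounded by a constant, or that they are drawn from the model and stored with sufficient precision. Then $O(m^{3/4}/\sqrt\epsilon)$ quantum queries suffice to compute an $\epsilon$-accurate prediction, and to output a Gaussian within total variation distance $\epsilon$ of the posterior.
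\end{corollary}

Theorem~\ref{thm:upper} is optimal in $m$, $R$ and $\epsilon$ simultaneously, up to the point where it is cheaper to read all the data.

\begin{theorem}\label{thm:worst}
Let $k(x,x')=xx'$ on $[0,1]$, with $x_*=1$ and $\sigma=1$. Let $0<\epsilon\le1/10$ and $2\le R\le\sqrt m$. For a suitable alphabet, and on training sets with $|y_i|\le1$ and $\norm{\mathbf y-K\alpha}\le R$:
\begin{enumerate}
\item[(i)] estimating $v$ to relative error $\epsilon$ requires $\Omega(\min\{m,\sqrt{m/\epsilon}\})$ quantum queries;
\item[(ii)] an $\epsilon$-accurate prediction requires $\Omega(\min\{m,\sqrt{mR/\epsilon}\})$ quantum queries.
\end{enumerate}
Both tasks require $\Omega(m)$ classical queries.
\end{theorem}

These hard training sets are designed for a given $m$. In the setting of \cite{lowe}, the kernel and the distribution are fixed first and i.i.d.\ examples then accumulate. The exponent is the same there, even for an algorithm that knows the distribution.

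\begin{theorem}\label{thm:fixed}
Let $k$ be the dot product kernel on the unit ball of $\ell_2$, and let $\sigma=1$. There are a test point and a distribution of pairs $(x,y)$ with $y\in\{0,1\}$, both independent of $m$, with the following property. Any quantum algorithm that gives a $\frac1{10}$-accurate prediction from $m$ i.i.d.\ examples, with overall probability at least $9/10$, makes $\Omega(m^{3/4}/\sqrt{\log m})$ queries.
\end{theorem}

In Theorems~\ref{thm:worst} and~\ref{thm:fixed} the labels are atypical under the prior, so one might suspect that the difficulty comes from a badly specified model. The next result shows that it persists for the most common kernel when the model is exactly correct.

\begin{theorem}\label{thm:rbf}
For each $\sigma>0$ there are $c_1,c_2>0$ such that the following holds for all large $m$. Let $k(x,x')=\exp(-\norm{x-x'}^2/2)$ on $\R^d$ with $d\ge c_1\log^2m$, and let $x_*=0$. For every quantum algorithm making at most $c_2m^{3/4}$ queries there is a finitely supported distribution $\mu$ such that, with inputs i.i.d.\ from $\mu$ and labels drawn from the model, the algorithm gives a $\frac1{10}$-accurate prediction with probability less than $9/10$.
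\end{theorem}

\subsection{Counting Distinct Elements}

Take the kernel $k(x,x')=\mathbf 1\{x=x'\}$ and set every label to $1$. The squared norm of the minimum-norm interpolant is then the number of distinct inputs. The method behind Theorem~\ref{thm:upper} also covers this noiseless problem.

\begin{theorem}\label{thm:distinct}
For $0<\epsilon\le1$, the number of distinct elements in a list of length $m$ can be estimated to relative error $\epsilon$ with $O(\sqrt{m/\epsilon})$ quantum queries.
\end{theorem}

For $1/m\le\epsilon<1/4$ and alphabets of size at least $m+1$, this matches the lower bound in \cite[Theorem 6]{montanaro}.

\section{Discussion}

Table~\ref{tab} collects the resulting complexities.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & \textbf{Variance} & \textbf{Prediction}\\
\hline
Optimal classical & $\Theta(m)$ & $\Theta(m)$\\
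\hline
Block-encoding and amplitude estimation & $\tilde O(\sqrt m/\epsilon)$ & $\tilde O(m/\epsilon)$\\
\hline
Optimal quantum (this paper) & $\Theta(\sqrt{m/\epsilon})$ & $\Theta(m^{3/4}/\sqrt\epsilon)$\\
\hline
\end{tabular}
\caption{Queries to the training set, in the worst case over kernels with $B=\sigma=1$ and labels in $[-1,1]$, for $\epsilon\le1/10$. Every entry is capped at $m$. The middle row assumes that $v$ is of order one.}
\label{tab}
\end{table}

The results sharpen the assessment of \cite{lowe} in both directions. On the negative side, the absence of an exponential speedup now applies to all quantum algorithms for general bounded kernels, including those with preconditioners and those that never solve a linear system. Even a quadratic saving in data accesses is impossible. On the positive side, a linear condition number does not force a linear number of accesses. When $\kappa=\Theta(m)$, a prediction costs $O(\kappa^{3/4})$ queries. This is consistent with lower bounds for general linear systems, because one query here reveals a whole column of a square root of the matrix.

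The algorithm can be pictured as follows. It prepares a state equivalent to a coherent state whose displacement is proportional to $\sqrt\tau$ times the normalised regression solution. This costs $O(\sqrt{m\tau})$ queries in any dimension. Training sets whose solutions differ by much more than $1/\sqrt\tau$ then have almost orthogonal states, so only nearby solutions remain to be told apart. As a result, reading out the answer to relative accuracy $\eta$ costs $\sqrt{m/\tau}/\eta$ in place of $\sqrt m/\eta$. The two costs balance at $\sqrt{m/\eta}$, and a prediction needs $\eta\approx\epsilon/\sqrt m$.

There are three limitations. First, the upper bounds count queries only. We do not bound the gates between queries, so we claim no sublinear running time. The lower bounds do apply to running time in this access model. Second, individual kernels can be easier. For the constant kernel with bounded labels, $\bar f$ is essentially an average and $O(\sqrt m/\epsilon)$ queries suffice. Third, we have not shown that the factor $\sqrt\gamma$ is optimal at low noise. It would be interesting to find kernels for which the algorithm has an efficient circuit, and to determine how the exponent depends on the spectrum of the kernel's integral operator.

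\section{Methods}

\subsection{Statement and Proof of Lemmas}

Let $\cZ\subseteq\Sigma^m$ be a set of possible inputs. For $z,z'\in\cZ$ write $\cD=\cD(z,z')=\{i:z_i\ne z_i'\}$. For a complex $\cZ\times\cZ$ matrix $M$ with zero diagonal, let $\qn M$ be the infimum of
\[
\Big(\max_z\sum_i\norm{u_{z,i}}^2\Big)^{1/2}\Big(\max_z\sum_i\norm{\tilde u_{z,i}}^2\Big)^{1/2}
\]
over all families of Hilbert space vectors with $M_{zz'}=\sum_{i\in\cD}\ip{u_{z,i}}{\tilde u_{z',i}}$. Rescaling the two families shows that this is the norm $\gamma_2(M|\Delta)$ of \cite{lmrss}. As a norm on a finite-dimensional space, it obeys the triangle inequality for integrals. If $G$ is a Gram matrix of unit vectors, then taking tensor products gives
\begin{equation}\label{eq:schur}
\qn{M\circ G}\le\qn M,
\end{equation}
where $\circ$ is the entrywise product. Let $J$ be the all-ones matrix. For $F:\cZ\to\R$, let $\partial F$ be the matrix with entries $F_z-F_{z'}$.

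\begin{namedtheorem}[State conversion {\cite[Theorem 4.1 and Proposition 4.6]{lmrss}}]
Let $\{g_z\}_{z\in\cZ}$ be unit vectors with Gram matrix $G$. There is a quantum algorithm with $O(1+\qn{J-G})$ queries that, on each input $z\in\cZ$, prepares a state within distance $10^{-3}$ of $g_z$ tensored with a fixed ancilla state.
\end{namedtheorem}

The first lemma converts this into an estimation procedure, with a free choice of auxiliary states.

\begin{lemma}\label{lem:pointer}
Let $G$ be a Gram matrix of unit vectors indexed by $\cZ$, let $F:\cZ\to\R$ and let $\delta>0$. Then $F_z$ can be estimated to within $\delta$, with probability at least $0.99$, using
\[
O\big(1+\qn{J-G}+\delta^{-1}\qn{\partial F\circ G}\big)
\]
queries.
\end{lemma}

\begin{proof}
Let $g_z$ be unit vectors with Gram matrix $G$, and put $a=\delta/3$. Let $h_z\in L_2(\R)$ be the square root of the $N(F_z,a^2)$ density. With $s=F_z-F_{z'}$ and $\omega\sim N(0,1/(4a^2))$, the Gram matrix $H$ of the $h_z$ satisfies
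\[
H_{zz'}=e^{-s^2/(8a^2)}=\E\,e^{\ii\omega s},\qquad
1-H_{zz'}=-\ii s\,\E\Big[\omega\int_0^1e^{\ii r\omega s}\,dr\Big].
\]
For fixed $r$ and $\omega$, the matrix $[e^{\ii r\omega(F_z-F_{z'})}]$ is a Gram matrix of unit scalars. Since $\E|\omega|\le1/(2a)$, inequality \eqref{eq:schur} gives
\[
\qn{J-G\circ H}\le\qn{J-G}+\qn{G\circ(J-H)}\le\qn{J-G}+\frac1{2a}\qn{\partial F\circ G}.
\]
Apply the state conversion theorem to the vectors $g_z\otimes h_z$, and measure position in the second factor. This defines a measurement on the finite-dimensional span of these vectors, and it does not depend on $z$. On the exact state the outcome is $N(F_z,a^2)$, which lies within $\delta$ of $F_z$ with probability above $0.997$. The preparation error changes this probability by at most $0.002$.
\end{proof}

Now let $\Psi:\cZ\to\R^N$ be any map. We say that a matrix $M$ has a \emph{$\Psi$-expansion of size $W$} if there are vectors $p_{z,i},q_{z,i}\in\R^N$ such that, for all $z,z'\in\cZ$,
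\[
M_{zz'}=\sum_{i\in\cD}\ip{p_{z,i}+q_{z',i}}{\Psi_z-\Psi_{z'}},\qquad
\sum_i\norm{p_{z,i}}^2\le W^2,\qquad\sum_i\norm{q_{z,i}}^2\le W^2 .
\]

\begin{lemma}\label{lem:main}
Suppose that the matrix $[\norm{\Psi_z-\Psi_{z'}}^2]$ has a $\Psi$-expansion of size $P>0$, and that $\partial F$ has one of size $Q>0$. Then $F_z$ can be estimated to within $\delta$, with probability at least $0.99$, using $O(1+\sqrt{mPQ/\delta})$ queries.
\end{lemma}

\begin{proof}
Let $\omega$ be a standard Gaussian vector in $\R^N$. For $t>0$ consider the unit vectors $g_z(\omega)=\exp(-\ii\sqrt t\,\ip\omega{\Psi_z})$ in the space with inner product $\ip gh=\E[\bar gh]$. Their Gram matrix is
\[
(G_t)_{zz'}=\exp\big(-t\norm{\Psi_z-\Psi_{z'}}^2/2\big).
\]
For $p\in\R^N$, Gaussian integration by parts gives
\[
\ip p{\Psi_z-\Psi_{z'}}\,(G_t)_{zz'}=\frac1{\ii\sqrt t}\,\E\big[\ip\omega p\,\overline{g_z}\,g_{z'}\big].
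\]
Hence, if $M$ has a $\Psi$-expansion of size $W$,
\[
(M\circ G_t)_{zz'}=\frac1{\ii\sqrt t}\sum_{i\in\cD}\Big(\big\langle\ip\omega{p_{z,i}}g_z,\;g_{z'}\big\rangle+\big\langle g_z,\;\ip\omega{q_{z',i}}g_{z'}\big\rangle\Big).
\]
The function $\ip\omega pg_z$ has norm $\norm p$. So in each of the two sums, one family of vectors has total squared norm at most $W^2$ and the other has total squared norm $m$. Therefore
\begin{equation}\label{eq:smooth}
\qn{M\circ G_t}\le2W\sqrt{m/t}.
\end{equation}
We use \eqref{eq:smooth} twice. First, the identity
\[
1-(G_\tau)_{zz'}=\frac12\int_0^\tau\norm{\Psi_z-\Psi_{z'}}^2\,(G_t)_{zz'}\,dt
\]
gives $\qn{J-G_\tau}\le\int_0^\tau P\sqrt{m/t}\,dt=2P\sqrt{m\tau}$. Second, $\qn{\partial F\circ G_\tau}\le2Q\sqrt{m/\tau}$. Now apply Lemma~\ref{lem:pointer} with $G=G_\tau$ and $\tau=Q/(P\delta)$.
\end{proof}

To apply this to GPR, choose finite-dimensional real vectors $\phi(x)$ with $\ip{\phi(x)}{\phi(x')}=k(x,x')$, for $x_*$ and the finitely many inputs occurring in $\Sigma$. With $e_1,\dots,e_m$ the standard basis of $\R^m$, define
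\[
\psi_i=(\phi(x_i),\sigma e_i),\qquad\psi_*=(\phi(x_*),0),\qquad
\Theta=\sum_i\alpha_i\psi_i,\qquad\Gamma=\psi_*-\sum_iw_i\psi_i .
\]
Primes denote the same objects for a second training set $z'$.

\begin{lemma}\label{lem:identities}
We have $\ip{\psi_i}\Gamma=0$ and $\norm\Gamma^2=v>0$. Moreover
\begin{equation}\label{eq:sizes}
\sum_i\norm{w_i\psi_i}^2\le\gamma v,\qquad\sum_i\norm{\alpha_i\psi_i}^2\le\gamma\,\norm{\mathbf y-K\alpha}^2/\sigma^2 .
\end{equation}
For any two training sets,
\begin{align}
\norm{\Theta-\Theta'}^2&=\sum_{i\in\cD}\ip{\alpha_i\psi_i-\alpha_i'\psi_i'}{\Theta-\Theta'},\label{eq:theta}\\
\norm{\Gamma-\Gamma'}^2&=\sum_{i\in\cD}\ip{w_i'\psi_i'-w_i\psi_i}{\Gamma-\Gamma'},\label{eq:gamma}\\
v-v'&=\sum_{i\in\cD}\ip{w_i\psi_i+w_i'\psi_i'}{\Gamma-\Gamma'},\label{eq:var}\\
\bar f-\bar f'&=\sum_{i\in\cD}\Big(\ip{w_i\psi_i}{\Theta-\Theta'}-\ip{\alpha_i'\psi_i'}{\Gamma-\Gamma'}\Big).\label{eq:mean}
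\end{align}
\end{lemma}

\begin{proof}
The $\psi_i$ have Gram matrix $K+\sigma^2I$, and $\ip{\psi_i}{\psi_*}=k(x_i,x_*)$. Hence
\[
\ip{\psi_i}\Theta=y_i,\qquad\ip{\psi_i}\Gamma=0,\qquad\ip{\psi_*}\Theta=\bar f,\qquad\ip{\psi_*}\Gamma=\norm\Gamma^2=v .
\]
The last $m$ coordinates of $\Gamma$ form the vector $-\sigma w$, so $\sigma^2\norm w^2\le v$. If $v=0$ then $w=0$ and $\psi_*=0$, which we have excluded. The bounds \eqref{eq:sizes} follow from $\norm{\psi_i}^2\le\gamma\sigma^2$ and $\mathbf y-K\alpha=\sigma^2\alpha$.

If $i\notin\cD$, then $\psi_i=\psi_i'$ and $y_i=y_i'$, so $\psi_i$ is orthogonal to both $\Theta-\Theta'$ and $\Gamma-\Gamma'$. It is therefore enough to prove the four identities with the sums running over all $i$. Then \eqref{eq:theta} and \eqref{eq:gamma} follow from the definitions.

The difference $v-v'$ equals both $\ip{\psi_*}{\Gamma-\Gamma'}$ and $\ip{\Gamma+\Gamma'}{\Gamma-\Gamma'}$. It therefore also equals $\ip{2\psi_*-\Gamma-\Gamma'}{\Gamma-\Gamma'}$, which is \eqref{eq:var}. Finally,
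\[
\bar f-\bar f'=\ip{\psi_*-\Gamma}{\Theta-\Theta'}+\ip\Gamma{\Theta-\Theta'}.
\]
Since $\ip\Gamma\Theta=\ip{\Gamma'}{\Theta'}=0$, the last term is $-\ip{\Theta'}{\Gamma-\Gamma'}$. This gives \eqref{eq:mean}.
\end{proof}

Theorem~\ref{thm:rbf} needs two explicit constructions, which are verified in the supplementary material.

\begin{lemma}\label{lem:moments}
Let $0<\theta\le1/4$ and let $L\ge1$ be an integer. There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] their moments of orders $0,\dots,L$ agree;
\item[(b)] $\nu_0(\{0\})\ge1-16\theta$ and $\nu_1([1/\theta,\infty))=1$;
\item[(c)] $\int\exp(\theta^2r/(2L))\,d\nu_b(r)\le1+1/L$ for $b=0,1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:design}
Let $0<\theta\le1/6$, let $n$ be sufficiently large in terms of $\theta$, and let $d\ge\theta^{-2}\ln^2n$. For the kernel of Theorem~\ref{thm:rbf} there are $a_0,\dots,a_n\in\R^d$ with $k(0,a_j)=n^{-1/2}$ whose kernel matrix is
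\[
C=I+n^{-1}\mathbf 1\mathbf 1^T+E,\qquad\norm E_2\le3\theta .
\]
\end{lemma}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first locate $v$ to within a factor of two. Since $\ip{\psi_i}\Gamma=\ip{\psi_i'}{\Gamma'}=0$, identity \eqref{eq:var} can be written as
\[
\frac{v-v'}{\sqrt{vv'}}=\sum_{i\in\cD}\Big(\Big\langle\frac\Gamma{\sqrt v},\frac{w_i'\psi_i'}{\sqrt{v'}}\Big\rangle-\Big\langle\frac{w_i\psi_i}{\sqrt v},\frac{\Gamma'}{\sqrt{v'}}\Big\rangle\Big).
\]
By \eqref{eq:sizes}, this matrix has norm $\qn\cdot$ at most $2\sqrt{\gamma m}$ on $\cZ=\Sigma^m$. Its entries are $2\sinh(s/2)$, where $s=\ln v-\ln v'$. The function $(s/2)/\sinh(s/2)$ is the characteristic function of a logistic distribution, so its values form a Gram matrix of unit vectors. By \eqref{eq:schur},
\[
\qn{\partial\ln v}\le2\sqrt{\gamma m}.
\]
Apply Lemma~\ref{lem:pointer} with $G=J$ and $\delta=\frac12\ln2$. With $O(\sqrt{\gamma m})$ queries and probability at least $0.99$, we obtain a number $V$ with $V/2\le v\le V$. Assume that this holds.

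(i) Let $\cZ$ consist of the training sets with $v\le V$, and take $\Psi=\Gamma$ and $F=v$. By \eqref{eq:sizes}, \eqref{eq:gamma} and \eqref{eq:var}, Lemma~\ref{lem:main} applies with $P=Q=\sqrt{\gamma V}$. Taking $\delta=\epsilon V/2\le\epsilon v$ costs $O(\sqrt{\gamma m/\epsilon})$ queries.

(ii) Let $\cZ$ consist of the training sets with $v\le V$ and $\norm{\mathbf y-K\alpha}\le\sigma R$. Take
\[
\Psi=\big(\Gamma/\sqrt V,\;\Theta/R\big),\qquad F=\bar f .
\]
By \eqref{eq:sizes}, \eqref{eq:theta} and \eqref{eq:gamma}, the squared distances have a $\Psi$-expansion of size $P=\sqrt{2\gamma}$, with
\[
p_{z,i}=-q_{z,i}=\big(-w_i\psi_i/\sqrt V,\;\alpha_i\psi_i/R\big).
\]
By \eqref{eq:sizes} and \eqref{eq:mean}, $\partial F$ has one of size $Q=R\sqrt{\gamma V}$, with
\[
p_{z,i}=(0,\;Rw_i\psi_i),\qquad q_{z,i}=(-\sqrt V\alpha_i\psi_i,\;0).
\]
Lemma~\ref{lem:main} with $\delta=\epsilon\sqrt{V/2}\le\epsilon\sqrt v$ costs $O(\sqrt{\gamma mR/\epsilon})$ queries.
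\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We always have $\norm{\mathbf y-K\alpha}=\sigma^2\norm\alpha\le\norm{\mathbf y}$, so bounded labels allow $R=O(\sqrt m)$. For labels drawn from the model, conditionally on the inputs,
\[
\E\,\sigma^2\norm\alpha^2=\sigma^2\operatorname{tr}(K+\sigma^2I)^{-1}\le m .
\]
Thus $\sigma\norm\alpha\le10\sqrt m$ with probability at least $0.99$. A finite grid stores every label to within $\epsilon\sigma/\sqrt m$ with probability at least $0.99$. Such rounding changes $\sigma\norm\alpha$ by at most $\epsilon$, and it changes $\bar f$ by at most $\epsilon\sigma\norm w\le\epsilon\sqrt v$.

Now run both parts of Theorem~\ref{thm:upper}. For $\epsilon\le1/2$, the Gaussian with the estimated mean and variance is within total variation distance $O(\epsilon)$ of $N(\bar f,v)$. Rescaling $\epsilon$ by a constant completes the proof.
\end{proof}

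The next two proofs use the following result.

\begin{namedtheorem}[Counting bound \cite{beals,nayakwu}]
Distinguishing $N$-bit strings of Hamming weight $t$ from those of weight $t+1$, with success probability at least $2/3$, requires $\Omega(\sqrt{(t+1)(N-t)})$ quantum queries.
\end{namedtheorem}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For this kernel, $v=1/(1+\sum_ix_i^2)$ and $\bar f=v\sum_ix_iy_i$. In each part, $b$ is a bit string of weight $h\in\{t,t+1\}$.

(i) Let $t=\min\{\lfloor1/(5\epsilon)\rfloor,\lfloor m/4\rfloor\}\ge1$ and take $z_i=(b_i/\sqrt t,0)$. Then $v=1/(1+h/t)$. The two possible values have ratio
\[
1+\frac1{2t}\ge1+\frac{5\epsilon}2>\frac{1+\epsilon}{1-\epsilon}.
\]
An estimate of $v$ therefore determines $h$, which takes $\Omega(\sqrt{mt})$ queries.

(ii) Let $t=\min\{\lfloor R/(20\epsilon)\rfloor,\lfloor m/4\rfloor\}\ge1$ and $m_1=\lceil m/2\rceil$. Let the first $m_1$ examples be $(1/\sqrt{m_1},R/\sqrt m)$ and the rest be $(b_i/\sqrt t,0)$. Then $|y_i|\le1$ and $\norm{\mathbf y-K\alpha}\le\norm{\mathbf y}\le R$. Also
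\[
v\le\frac13,\qquad\bar f=\frac{R\sqrt{m_1/m}}{2+h/t}.
\]
The two possible means differ by at least
\[
\frac{R/\sqrt2}{3(3t+1)}\ge\frac R{17t}\ge\frac{20\epsilon}{17}>\frac{2\epsilon}{\sqrt3}.
\]
An $\epsilon$-accurate prediction therefore determines $h$, which again takes $\Omega(\sqrt{mt})$ queries.

Both reductions are also valid with $t=1$, and we include those examples in the alphabet. Distinguishing weight $1$ from weight $2$ takes $\Omega(m)$ classical queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We place a version of the previous construction at every scale. Let $e_j$ now denote the standard basis of $\ell_2$. For $j\ge10$ put $t_j=4^j/(5000j)\ge1$, and let $x_*=\sum_{j\ge10}2^{-j}e_j$. An example equals
\[
(j4^{-j}e_j,\,1)\ \text{ with probability }j^{-2},\qquad(t_j^{-1/2}e_j,\,0)\ \text{ with probability }t_j16^{-j},
\]
for each $j\ge10$. It equals $(0,0)$ with the remaining probability, which exceeds $0.8$. Let $N_j$ and $W_j$ count the examples of the first and second kinds. All inputs lie on coordinate axes, so
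\[
\bar f=\sum_{j\ge10}\frac{2^{-j}Y_j}{1+S_j},\qquad v=\sum_{j\ge10}\frac{4^{-j}}{1+S_j},
\]
where $Y_j=N_jj4^{-j}$ and $S_j=N_jj^216^{-j}+W_j/t_j$.

Choose $\ell$ with $16^\ell\le m<16^{\ell+1}$, and write $t=t_\ell=\Theta(\sqrt m/\log m)$. Call a position \emph{free} if it holds $(0,0)$ or $(t^{-1/2}e_\ell,0)$, and let $N$ be the number of free positions. By Chebyshev's inequality, with probability $1-o(1)$ we have $W_\ell\in[t/2,17t]$ and
\begin{equation}\label{eq:good}
N\ge m/2,\qquad m/(2j^2)\le N_j\le2m/j^2\quad(10\le j\le\ell).
\end{equation}
So for large $m$ we can fix the set of free positions and the contents of all other positions with two properties. First, \eqref{eq:good} holds. Second, with conditional probability at least $0.89$, the algorithm succeeds and $W_\ell\in[t/2,17t]$. The free positions now encode $N$ i.i.d.\ bits. Their sum $W_\ell$ is binomial, with variance tending to infinity.

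By \eqref{eq:good}, $S_j\ge16^{\ell-j}/2$ for $j\le\ell$. Hence
\[
v\le2\sum_{j\le\ell}4^{-j}16^{j-\ell}+\sum_{j>\ell}4^{-j}\le3\cdot4^{-\ell}.
\]
Also $Y_\ell\ge2500t$, and $1+S_\ell\le50$ when $W_\ell\le17t$. Distinct values of $W_\ell$ in $[t/2,17t]$ therefore give means at least $2^{-\ell}Y_\ell/(2500t)\ge2^{-\ell}$ apart. The permitted error is at most $\sqrt3\cdot2^{-\ell}/10$, so a successful prediction determines $W_\ell$ in this range.

Permute the free positions at random before running the algorithm. The probability $s(h)$ of recovering the weight then depends only on the weight $h$. Set $s(h)=0$ outside $[t/2,17t]$. With $\pi$ the binomial mass function, we have $\sum_h\pi(h)s(h)\ge0.89$. By unimodality, $\sum_h|\pi(h)-\pi(h+1)|\le2\max\pi=o(1)$. Hence
\[
\sum_h\pi(h)\big(s(h)+s(h+1)\big)\ge1.78-o(1)>5/3 .
\]
So some $h\in[t/2,17t]$ has both $s(h)>2/3$ and $s(h+1)>2/3$. The counting bound gives $\Omega(\sqrt{tm})=\Omega(m^{3/4}/\sqrt{\log m})$ queries.
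\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbf}]
Let $\theta\le1/6$ be a small constant, to be chosen in terms of $\sigma$. Below, the constants in $O(\cdot)$ depend only on $\sigma$, and $o(1)$ refers to $m\to\infty$ with $\theta$ fixed. Put
\[
n=\lfloor\theta^2m/8\rfloor,\qquad L=\lceil m^{1/4}\rceil,\qquad T_0=\theta^2m/(16L).
\]
Take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments} and $a_0,\dots,a_n$ from Lemma~\ref{lem:design}.

Draw independent uniform bits $b_1,\dots,b_n$, and then independent $r_j\sim\nu_{b_j}$. Let $u=\sum_jr_j/m$ and
\[
\mu=(1-u)\,\delta_{a_0}+\sum_{j=1}^n\frac{r_j}m\,\delta_{a_j}\quad\text{if }u\le1,\qquad\mu=\delta_{a_0}\quad\text{otherwise}.
\]
Lemma~\ref{lem:moments}(c) gives $\E[e^{8T_0u}\mid b]\le e^{n/L}\le e^{2T_0}$. Therefore
\begin{equation}\label{eq:tail}
\E\big[e^{4T_0u}\,\mathbf 1\{u>1\}\bigm|b\big]\le e^{-2T_0}\qquad\text{for every }b .
\end{equation}
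Suppose that an algorithm makes $T\le T_0$ queries and succeeds with probability at least $9/10$ for every such $\mu$. It then does so for random $\mu$. We show that $T\ge L\sqrt n/1000$. Both this quantity and $T_0$ are $\Omega(m^{3/4})$, so the theorem follows.

\emph{Step 1: the posterior mean is almost linear in $b$.}
Write $f_j=f(a_j)$. We claim that
\begin{equation}\label{eq:linear}
\E\Big(\bar f-\frac2{3\sqrt n}\sum_{j=1}^nb_jf_j\Big)^2=O(\theta)+o(1).
\end{equation}
Let $N_j$ be the number of inputs equal to $a_j$, and let $S=\{j:N_j>0\}$. For $j\in S$ let $\bar y_j$ be the average label at $a_j$. These averages are sufficient statistics, so $\bar f=\sum_{j\in S}\beta_j\bar y_j$ with
\[
\beta=n^{-1/2}\big(C_{SS}+\sigma^2\operatorname{diag}(1/N_j)\big)^{-1}\mathbf 1 .
\]
Extend $\beta$ by zero outside $S$. If $E$ is removed from $C$, the Sherman--Morrison formula turns $\beta$ into
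\[
\beta^0_j=\frac{n^{-1/2}H_j}{1+\bar H},\qquad H_j=\frac{N_j}{N_j+\sigma^2},\qquad\bar H=\frac1n\sum_{j=0}^nH_j .
\]
The two inverse matrices have norms at most $2$ and $1$, so the resolvent identity gives $\norm{\beta-\beta^0}\le9\theta$.

Fix $j\ge1$. When $u\le1$, the count $N_j$ is binomial with mean $r_j$. By Lemma~\ref{lem:moments}(b), Chebyshev's inequality and \eqref{eq:tail}, the following holds except with probability $O(\theta)+o(1)$: either $b_j=0$ and $N_j=0$, or $b_j=1$ and $N_j\ge1/(2\theta)$. Hence $\E(H_j-b_j)^2$ and $\E[b_j/N_j;\,j\in S]$ are $O(\theta)+o(1)$. Averaging over $j$ gives the same bound for $\E(\bar H-\frac12)^2$.

Set $b_0=0$ and $\beta^1_j=\frac23n^{-1/2}b_j$. Since $\sqrt n\,|\beta^0_j-\beta^1_j|\le|H_j-b_j|+|\bar H-\frac12|$, we obtain
\[
\E\norm{\beta-\beta^1}^2=O(\theta)+o(1),\qquad\E\sum_{j\in S}\beta_j^2/N_j=O(\theta)+o(1).
\]
Given $b$ and the inputs, the vector $(f_j)$ is $N(0,C)$ with $\norm C_2\le3$. The variables $\bar y_j-f_j$ are $N(0,\sigma^2/N_j)$, independent of each other and of $f$. So the left side of \eqref{eq:linear} is at most $3\E\norm{\beta-\beta^1}^2+\sigma^2\E\sum_{j\in S}\beta_j^2/N_j$, which proves the claim.

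\emph{Step 2: a successful algorithm correlates with this linear function.}
Put
\[
s_j=2b_j-1,\qquad X=\frac1{\sqrt n}\sum_{j=1}^ns_jf_j,\qquad U=\frac1{3\sqrt n}\sum_{j=1}^nf_j .
\]
Given $b$, the variable $X$ is centred Gaussian with variance $1+(\sum_js_j/n)^2+O(\theta)$. Dividing by its conditional standard deviation gives a standard normal $Z$ with $\E(X-Z)^2=O(\theta)+o(1)$. By \eqref{eq:linear},
\[
\bar f=U+Z/3+\eta,\qquad\E\eta^2=O(\theta)+o(1).
\]
Let $A=1$ if the output of the algorithm exceeds $U$, and $A=-1$ otherwise. Since $v\le1$, a successful output is within $1/10$ of $\bar f$. In that case $A\ne\operatorname{sign}Z$ forces $|Z|\le0.3+3|\eta|$, and hence either $|Z|\le0.35$ or $|Z|\le21|\eta|$. By Cauchy--Schwarz, $\E[|Z|;\,\text{failure}]\le\sqrt{0.1}$. Therefore
\[
\E[AZ]\ge\sqrt{2/\pi}-2\sqrt{0.1}-\frac{2(0.35)^2}{\sqrt{2\pi}}-42\,\E|\eta|\ge0.067-42\,\E|\eta| .
\]
We now fix $\theta$ small enough that, for all large $m$,
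\begin{equation}\label{eq:corr}
\E[AX]\ge0.05 .
\end{equation}

\emph{Step 3: few queries give little correlation.}
Fix $f$, and with it the threshold $U$. By the polynomial method \cite{beals}, the expectation of $A$ given the stored data is a sum of functions that each depend on at most $2T$ examples. For $u\le1$ the examples are i.i.d.\ with a law that is affine in $r=(r_j)$. So there is a polynomial $p$ of degree at most $2T$ such that $\E[A\mid r,f]=p(r)\in[-1,1]$ on the whole simplex $\{r\ge0,\ u\le1\}$.

For $u>1$, restrict $p$ to the ray through $r$. A polynomial bounded by $1$ on an interval grows outside it no faster than the corresponding Chebyshev polynomial. This gives
\[
|p(r)|\le(4u)^{2T}\le e^{4T_0u}.
\]
Define $q(s)=\E[p(r)\mid b]$ for $s\in\{\pm1\}^n$. By \eqref{eq:tail}, $q(s)$ is within $2e^{-2T_0}$ of $\E[A\mid b,f]$. In particular $|q|\le2$.

By Lemma~\ref{lem:moments}(a), the expectation of a monomial in $r$ depends on $b_j$ only if its degree in $r_j$ exceeds $L$. Hence $q$ is a multilinear polynomial of degree at most $2T/L$. Let $\hat q_j$ be its coefficient of $s_j$. Parseval's identity gives $\sum_j\hat q_j^2\le4$. The polynomial $\rho\mapsto q(\rho\operatorname{sign}\hat q_1,\dots,\rho\operatorname{sign}\hat q_n)$ is bounded by $2$ on $[-1,1]$, so Bernstein's inequality at $\rho=0$ gives $\sum_j|\hat q_j|\le4T/L$. Splitting according to whether $|f_j|\le5$,
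\[
\E_s[q(s)X]=\frac1{\sqrt n}\sum_jf_j\hat q_j\le\frac{20T}{L\sqrt n}+2\Big(\frac1n\sum_jf_j^2\,\mathbf 1\{|f_j|>5\}\Big)^{1/2}.
\]
Each $f_j$ is standard normal, so by Jensen's inequality the last term has expectation below $0.01$. Averaging over $f$ and using \eqref{eq:corr},
\[
0.05\le\frac{20T}{L\sqrt n}+0.01+o(1).
\]
Thus $T\ge L\sqrt n/1000$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
For $z\in\Sigma^m$, let $\Psi_z\in\R^\Sigma$ be the indicator vector of the set of values in $z$. The number of distinct elements is $F_z=\norm{\Psi_z}^2$. Let $p_{z,i}$ be the basis vector labelled by $z_i$ if $i$ is the first occurrence of that value, and $0$ otherwise. Then $\Psi_z=\sum_ip_{z,i}$ and $\sum_i\norm{p_{z,i}}^2=F_z$.

If $z_i=z_i'$, then coordinate $z_i$ of $\Psi_z-\Psi_{z'}$ vanishes. Hence
\begin{align*}
\norm{\Psi_z-\Psi_{z'}}^2&=\sum_{i\in\cD}\ip{p_{z,i}-p_{z',i}}{\Psi_z-\Psi_{z'}},\\
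F_z-F_{z'}&=\sum_{i\in\cD}\ip{p_{z,i}+p_{z',i}}{\Psi_z-\Psi_{z'}} .
\end{align*}
Montanaro's $O(\sqrt m/\epsilon)$ algorithm \cite{montanaro}, run at constant accuracy and repeated a constant number of times, finds $V$ with $V/2\le F_z\le V$ with probability at least $0.99$. On $\cZ=\{z:F_z\le V\}$, apply Lemma~\ref{lem:main} with $P=Q=\sqrt V$ and $\delta=\epsilon V/2$.
\end{proof}

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Measures with Matching Moments}

We prove Lemma~\ref{lem:moments}. The construction is a variant of the dual polynomials for the OR function used in \cite{bkt}.

Take the $L+3$ nodes $0,\ \theta,\ \frac12,\ 1^2,\ 2^2,\dots,L^2$. Give the node $x$ a signed weight $\omega(x)$ proportional to $\prod_{x'\ne x}(x-x')^{-1}$, normalised so that $\omega(0)=1$. These are the weights of a divided difference. They therefore alternate in sign and annihilate all polynomials of degree at most $L+1$. For $x\ne0$,
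\[
|\omega(x)|=\prod_{x'\ne0,x}\frac{x'}{|x'-x|}.
\]
Euler's product for the sine gives
\[
|\omega(\tfrac12)|\le4\theta\prod_{j\ge1}\Big(1-\frac1{2j^2}\Big)^{-1}=4\theta\,\frac{\pi/\sqrt2}{\sin(\pi/\sqrt2)}\le12\theta .
\]
For $1\le j\le L$,
\[
|\omega(j^2)|=\frac\theta{j^2-\theta}\cdot\frac{1/2}{j^2-1/2}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac{3\theta}{j^4}\,e^{-j^2/(2L)},
\]
because $(L!)^2/((L-j)!\,(L+j)!)=\prod_{i=1}^j(1-j/(L+i))\le e^{-j^2/(2L)}$.

The positive and negative parts of $\omega$ have the same mass. Since $\omega(\theta)<0$, the bounds above place this mass in $[1,1+16\theta]$. Let $\nu_0$ and $\nu_1$ be the normalised positive and negative parts, pushed forward by $x\mapsto r=x/\theta^2$. Properties (a) and (b) follow.

For (c) we bound the integral of $e^{x/(2L)}-1$. The nodes $x\le\frac12$ contribute at most $e^{1/(4L)}-1\le0.3/L$. Since $e^s-1\le se^s$, the remaining nodes contribute at most
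\[
\sum_{j\ge1}\frac{3\theta}{j^4}\cdot\frac{j^2}{2L}=\frac{\pi^2\theta}{4L}\le\frac{0.7}L .
\]
The total is at most $1/L$. \qed

\section{An Almost Equidistant Design for the RBF Kernel}

We prove Lemma~\ref{lem:design}. Let all coordinates of $a_0,\dots,a_n$ be independent and uniform on $\{\pm\sqrt{(\ln n)/d}\}$. Then $\norm{a_j}^2=\ln n$, so $k(0,a_j)=n^{-1/2}$. For $j\ne l$,
\[
k(a_j,a_l)=e^{g}/n,\qquad g=\ip{a_j}{a_l}.
\]
Here $g$ is a sum of $d$ independent symmetric terms $\pm(\ln n)/d$. Hence $\E e^g\ge1$ and $\E e^{2g}\le\exp(2(\ln n)^2/d)\le e^{2\theta^2}$, which gives
\[
\E(e^g-1)^2\le e^{2\theta^2}-1\le3\theta^2 .
\]
The matrix $E=C-I-n^{-1}\mathbf 1\mathbf 1^T$ has diagonal entries $-1/n$ and off-diagonal entries $(e^g-1)/n$. So for large $n$,
\[
\E\norm E_F^2\le\frac{n+1}{n^2}+3\theta^2\,\frac{n+1}n\le9\theta^2 .
\]
Some choice of the points therefore has $\norm E_2\le\norm E_F\le3\theta$. These points are distinct, because $C\succeq(1-3\theta)I$. \qed

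\end{document}
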